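\documentclass[3p,fleqn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}[theorem]{Method}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\journal{}

\begin{document}

\begin{frontmatter}
\title{On exact semi-convergence conditions of the GSTS iteration method for singular saddle-point problems, with optimal parameters for Hermitian leading blocks and for spectra in circular segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dou, Yang and Wu [arXiv:1402.5480] gave sufficient conditions for the semi-convergence of the \emph{generalized skew-Hermitian triangular splitting} (GSTS) iteration method on singular saddle-point problems with a Hermitian positive definite leading block, and left the choice of parameters open. We give necessary and sufficient conditions for every positive definite leading block, Hermitian or not, and every Hermitian positive semi-definite approximation of the Schur complement. For a Hermitian block we find the optimal parameters in closed form. For a non-Hermitian block we find the optimal worst-case parameters when the nonzero spectrum of the preconditioned Schur complement lies in a circular segment of the right half-plane, symmetric about the real axis and bounded on the left by its chord, and the approximation may be rescaled. On the segment $\re\mu\ge1$, $|\mu|\le\kappa$, the optimal semi-convergence factor is $\bigl(\kappa-1+\sqrt{(\kappa-1)(9\kappa-1)}\bigr)/(4\kappa)\le 1-2/(3\kappa)$, whereas that of the GSOR method is $1-O(\kappa^{-3/2})$.

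\noindent\emph{MSC:} 65F08; 65F10; 65F20
\end{abstract}
\begin{keyword}
singular saddle-point problems; skew-Hermitian triangular splitting; semi-convergence; optimal parameters; non-Hermitian positive definite matrix; Moore-Penrose inverse
\end{keyword}
\end{frontmatter}

\section{Introduction}
We study the saddle-point linear system
\begin{equation}\label{sys}
\mathcal{A}u\equiv\begin{pmatrix}M&E\\-E^*&0\end{pmatrix}\begin{pmatrix}u_1\\u_2\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix}\equiv f
\end{equation}
under the following standing assumptions. The matrix $M\in\mathbb{C}^{p\times p}$ is positive definite, that is, $M=H+K$ with $H$ Hermitian positive definite and $K$ skew-Hermitian. The matrix $E\in\mathbb{C}^{p\times q}$ has rank $r$ with $1\le r<q\le p$, and $f\in\range(\mathcal{A})$. Thus \eqref{sys} is singular and consistent. Typical examples are the discrete Stokes equations ($K=0$) and Oseen equations ($K\ne0$) for an enclosed flow; see \cite{BGL}.

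For $K=0$ and $E$ of full column rank, Krukier et al.\ \cite{KKR} introduced the generalized skew-Hermitian triangular splitting (GSTS) iteration method. Dou et al.\ \cite{DYW} extended it to rank deficient $E$ in the following form, where $B^\dag$ is the Moore-Penrose inverse of $B$.

\begin{method}[The GSTS iteration method]\label{met}
Choose real parameters $\omega_1,\omega_2$, a parameter $\tau>0$, and a Hermitian positive semi-definite approximation $B$ of the Schur complement $S_M=E^*M^{-1}E$. Starting from any $u^{(0)}$, compute for $k=0,1,2,\ldots$
\begin{align*}
u_2^{(k+1)}&=u_2^{(k)}+\tau B^{\dag}\left[\omega_1E^*M^{-1}\bigl(f_1-Eu_2^{(k)}\bigr)+(1-\omega_1)E^*u_1^{(k)}+f_2\right],\\
u_1^{(k+1)}&=(1-\tau)u_1^{(k)}+M^{-1}\left[E\bigl((\omega_2-\tau)u_2^{(k)}-\omega_2u_2^{(k+1)}\bigr)+\tau f_1\right].
\end{align*}
\end{method}

The method is \emph{semi-convergent} if $u^{(k)}$ tends to a solution of \eqref{sys} for every $u^{(0)}$. Theorems 3.3 and 4.4 of \cite{DYW} give sufficient conditions for this when $K=0$ and $B$ is either positive definite or of the form $E^*P^{-1}E$ with $P$ Hermitian positive definite. No rate is obtained there, and the selection of $\omega_1,\omega_2,\tau$ is posed as a problem for future research.

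More is known for $\omega_1=\tau$, $\omega_2=0$. This choice is the SOR-like method \cite{GWY}, and it becomes the generalized SOR (GSOR) method \cite{BPW} when the scale of $B$ is treated as a second parameter. For $K=0$, the optimal GSOR parameters were found in \cite{BPW}, and in \cite{ZBY} for singular problems. Many variants with additional parameters turned out to have the same optimal factor as GSOR \cite{HZ,LM}. For singular problems with $K\neq0$, Hadjidimos \cite{Had} optimized a second-order stationary method by means of Manteuffel's algorithm \cite{Man}, which encloses the spectrum in an ellipse. Hadjidimos and Tzoumas \cite{HT} then showed that several classes of relaxed block methods are equivalent at their optimal parameters.

In this work we prove three results on Method \ref{met}.
\begin{enumerate}
\item[(1)] Theorem \ref{thm:iff} gives necessary and sufficient conditions for semi-convergence, for all $M$, $E$ and $B$ as above. It yields the exact set of parameters that work for every $K$. It also shows that the restriction $\tau<2$ must be added to the two theorems of \cite{DYW}.
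\item[(2)] For $K=0$ and any fixed $B$ that permits semi-convergence, Theorem \ref{thm:herm} gives optimal parameters and the optimal semi-convergence factor in closed form. This solves the problem posed in \cite{DYW}.
\item[(3)] For general $K$, suppose that the nonzero eigenvalues of $B^\dag S_M$ are known to lie in a circular segment of the form \eqref{Omega}, and let the scale of $B$ be free. Theorem \ref{thm:seg} gives the optimal worst-case factor and the parameters attaining it. On every such segment, GSTS is strictly faster in the worst case than optimal GSOR. On $\{\re\mu\ge1,\ |\mu|\le\kappa\}$ the asymptotic rate improves by a factor of order at least $\sqrt\kappa$.
\end{enumerate}

The third result has precedents outside the saddle-point literature. After elimination of $u_1$, GSTS becomes a stationary $(2,2)$-step method \cite{Gut}. Li \cite{Li} and Li and Arroyo \cite{LA} gave conditions under which such methods improve on the optimal Chebyshev method. The same recurrence is used for smooth games. There, for the segment just mentioned, the optimistic gradient method is known to have a factor at most $1-C/\kappa$ with a constant $C>0$ \cite{MOP}, while Zhang and Wang \cite{ZW} proved that the best momentum method has the factor $1-\Theta(\kappa^{-3/2})$. The whole family was searched numerically, for nonlinear operators, in \cite{ZBLG}. These two orders of magnitude are therefore not new for the recurrence itself. Our contribution is the exact solution of the minimax problem, which to our knowledge has not been given before.

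The paper is arranged as follows. Section \ref{sec2} reduces the method to a family of quadratics, and Section \ref{sec3} characterizes semi-convergence. Sections \ref{sec4} and \ref{sec5} determine the optimal parameters for Hermitian and non-Hermitian $M$, respectively. Section \ref{sec6} evaluates the formulas, and Section \ref{sec7} concludes.

\section{Basic concepts and lemmas}\label{sec2}
Let $(V_1,V_2)$ be a unitary matrix with $\range(V_1)=\range(E^*)$ and $\range(V_2)=\nul(E)$. Put
\[
E_1=EV_1,\qquad W=V_1^*B^\dag V_1,\qquad S=E_1^*M^{-1}E_1 .
\]
We denote the eigenvalues of $WS$ by $\mu_1,\dots,\mu_r$. Since $E=E_1V_1^*$, these numbers and $q-r$ zeros are the eigenvalues of $B^\dag S_M$. The parameters $\omega_1,\omega_2$ will enter only through
\[
s=\omega_1+\omega_2-\omega_1\omega_2 .
\]
Every real $s$ can be realized with nonnegative $\omega_1,\omega_2$, not both zero, as required in \cite{KKR,DYW}. Indeed, take $(\omega_1,\omega_2)=(s,0)$ if $s>0$, and $(2,2-s)$ if $s\le0$.

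\subsection{Reduction to a family of quadratics}
Define
\begin{equation}\label{phi}
\varphi_\mu(\lambda)=(\lambda-1)^2+\tau(1+s\mu)(\lambda-1)+\tau^2\mu .
\end{equation}
For $K=0$ this quadratic goes back to \cite{KKR}. The separation of $\nul(E)$ in the next proof follows \cite{ZBY,DYW}.

\begin{lemma}\label{lem:red}
Let $\gamma$ be the maximum of $|1-\tau|$ and the moduli of the zeros of $\varphi_{\mu_1},\dots,\varphi_{\mu_r}$. The GSTS method is semi-convergent if and only if $\gamma<1$. In that case $\gamma$ is the semi-convergence factor, that is, the largest modulus of an eigenvalue other than $1$ of the iteration matrix.
\end{lemma}
\begin{proof}
If $Mx+Ey=0$ and $E^*x=0$, then $x^*Mx=0$ and so $x=0$. Hence $\nul(\mathcal{A})=\{0\}\times\nul(E)$. Fix a solution $u$ of \eqref{sys}, which is a fixed point of the method, and write
\[
u_1^{(k)}-u_1=e_k,\qquad u_2^{(k)}-u_2=V_1v_k+V_2v_k'.
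\]
With the forward difference $\Delta v_k=v_{k+1}-v_k$, the method gives
\begin{equation}\label{err}
(\Delta+\tau)e_k=-M^{-1}E_1(\tau+\omega_2\Delta)v_k,\qquad
\Delta v_k=\tau(1-\omega_1)WE_1^*e_k-\tau\omega_1WSv_k,
\end{equation}
and $\Delta v'_k$ is a fixed linear function of $(e_k,v_k)$. The iteration matrix is therefore similar to a block triangular matrix with diagonal blocks $\hat{\mathcal G}$ and $I_{q-r}$, where $\hat{\mathcal G}$ maps $(e_k,v_k)$ to $(e_{k+1},v_{k+1})$.

Convergence to a solution forces $(e_k,v_k)\to0$, so semi-convergence implies that $\hat{\mathcal G}$ has spectral radius less than $1$. Conversely, in that case $(e_k,v_k)$ and $\Delta v_k'$ decay geometrically, and $u^{(k)}$ tends to a solution.

Finally, with $t=\lambda-1$, equations \eqref{err} give
\begin{align*}
\det(\lambda I-\hat{\mathcal G})
&=\det\begin{pmatrix}(t+\tau)I_p&(\tau+\omega_2t)M^{-1}E_1\\-\tau(1-\omega_1)WE_1^*&tI_r+\tau\omega_1WS\end{pmatrix}\\
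&=(t+\tau)^{p-r}\det\bigl(t(t+\tau)I_r+\tau(st+\tau)WS\bigr)
=(\lambda-1+\tau)^{p-r}\prod_{j=1}^r\varphi_{\mu_j}(\lambda).
\end{align*}
As $p>r$, the spectral radius of $\hat{\mathcal G}$ is $\gamma$.
\end{proof}

Applying $\Delta+\tau$ to the second equation of \eqref{err} and using the first, we obtain the $(2,2)$-step recurrence
\begin{equation}\label{rec}
\Delta^2v_k+\tau(I+sWS)\Delta v_k+\tau^2WSv_k=0 .
\end{equation}

\subsection{Location of eigenvalues and zeros}
The matrix $B^\dag$ is Hermitian positive semi-definite with the same null space as $B$. Hence $W$ is positive definite if and only if
\begin{equation}\label{null}
\nul(B)\cap\range(E^*)=\{0\},
\end{equation}
and it is singular otherwise. Both choices of $B$ in \cite{DYW} satisfy \eqref{null}. Under \eqref{null}, we write $\mu_{\min}$ and $\mu_{\max}$ for the smallest and largest positive eigenvalues of $B^\dag E^*H^{-1}E$. If $K=0$, they are the extreme values of the $\mu_j$.

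\begin{lemma}\label{lem:fov}
Let \eqref{null} hold and $\|H^{-1/2}KH^{-1/2}\|_2\le\delta$. Then every $\mu$ in the field of values of $T=W^{1/2}SW^{1/2}$, and in particular every $\mu_j$, satisfies
\[
\re\mu\ge\frac{\mu_{\min}}{1+\delta^2},\qquad |\mu|^2\le\mu_{\max}\re\mu .
\]
\end{lemma}
\begin{proof}
Let $\mu=v^*Tv$ with $\|v\|_2=1$, and put $x=E_1W^{1/2}v$, $y=M^{-1}x$. Then $\mu=x^*y$, $\re\mu=y^*Hy$ and $\mu_{\min}\le x^*H^{-1}x\le\mu_{\max}$. Since $\|H^{-1/2}MH^{-1/2}\|_2^2\le1+\delta^2$, we have $x^*H^{-1}x\le(1+\delta^2)y^*Hy$, which gives the first inequality. The second follows from $|x^*y|^2\le(x^*H^{-1}x)(y^*Hy)$.
\end{proof}

With a monic quadratic $\varphi$ and a radius $\rho>0$ we associate the numbers
\begin{equation}\label{Aj}
A_0=\varphi(\rho),\qquad A_1=2\bigl(\rho^2-\varphi(0)\bigr),\qquad A_2=\varphi(-\rho).
\end{equation}
They satisfy $A_0+A_1+A_2=4\rho^2$ and
\begin{equation}\label{basis}
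4\rho^2\varphi(\lambda)=A_0(\lambda+\rho)^2+A_1(\lambda^2-\rho^2)+A_2(\lambda-\rho)^2 .
\end{equation}
We use the classical Schur-Cohn test in the following form.

\begin{lemma}\label{lem:SC}
Both zeros of $\varphi$ lie in $|\lambda|<\rho$ if and only if
\begin{equation}\label{SC}
\re(A_1\bar A_0)>0,\qquad \re(A_1\bar A_0)\re(A_1\bar A_2)-\bigl(\im(A_0\bar A_2)\bigr)^2>0 .
\end{equation}
If they lie in $|\lambda|\le\rho$, the corresponding weak inequalities hold. If $\varphi$ is real, its zeros lie in $|\lambda|\le\rho$ if and only if $A_0,A_1,A_2\ge0$.
\end{lemma}
\begin{proof}
If $A_0=0$, both sides of the first equivalence fail. Otherwise let $\lambda_1,\lambda_2$ be the zeros and put $\zeta_j=(\rho+\lambda_j)/(\rho-\lambda_j)$, so that $|\lambda_j|<\rho$ means $\re\zeta_j>0$. We have $\zeta_1+\zeta_2=A_1/A_0$ and $\zeta_1\zeta_2=A_2/A_0$. The two expressions in \eqref{SC} therefore equal
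\[
|A_0|^2(\re\zeta_1+\re\zeta_2)\quad\text{and}\quad|A_0|^4\,|\zeta_1+\bar\zeta_2|^2\re\zeta_1\re\zeta_2 ,
\]
which proves the equivalence. For real $\varphi$, \eqref{SC} says that the $A_j$ are nonzero and of one sign, and this sign is that of their sum $4\rho^2$. The remaining assertions follow by taking closures.
\end{proof}

\section{The semi-convergence of GSTS method with $M$ being positive definite}\label{sec3}
\begin{theorem}\label{thm:iff}
Let $M$ be positive definite and $B$ Hermitian positive semi-definite. The GSTS method for \eqref{sys} is semi-convergent if and only if \eqref{null} holds, $0<\tau<2$, and for every $j$, with $1/\mu_j=\xi+i\eta$,
\begin{equation}\label{iff}
X>0\quad\text{and}\quad X^2Y+(2-\tau)(2X+\tau-2)\,\eta^2>0,
\end{equation}
where $X=\xi+s-\tau$ and $Y=2(2-\tau)\xi-\tau(2s-\tau)$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:red}. If \eqref{null} fails, some $\mu_j$ vanishes, and $\gamma\ge1$ because $\varphi_0(1)=0$. If \eqref{null} holds, no $\mu_j$ vanishes, by Lemma \ref{lem:fov}. The inequality $|1-\tau|<1$ means $0<\tau<2$. For $\varphi_{\mu_j}$ and $\rho=1$,
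\[
(A_0,A_1,A_2)=\mu_j\bigl(\tau^2,\ 2\tau(X+i\eta),\ Y+2i(2-\tau)\eta\bigr).
\]
The common factor $\mu_j$ does not affect \eqref{SC}, which becomes $X>0$ and
\[
X\bigl(XY+2(2-\tau)\eta^2\bigr)-(2-\tau)^2\eta^2>0 .
\]
This is \eqref{iff}.
\end{proof}

For $K=0$ we have $\eta=0$, and $X$ and $Y$ increase with $\xi$. Hence only the largest eigenvalue matters.

\begin{corollary}\label{cor:herm}
For Hermitian positive definite $M$, the GSTS method is semi-convergent if and only if \eqref{null} holds and
\[
0<\tau<2,\qquad \tau-\frac1{\mu_{\max}}<s<\frac\tau2+\frac{2-\tau}{\tau\mu_{\max}} .
\]
\end{corollary}

The conditions in \cite{DYW} control the zeros of the same quadratics, but not the eigenvalue $1-\tau$. For example, let $M=I_2$, $E=\diag(1,0)$, and $B=4I_2$ or $B=4E^*E$. In the notation of \cite{DYW}, $\alpha=1$ and $\beta_1=\beta_2=4$. For $\omega_1=\omega_2=2$, Theorems 3.3 and 4.4 there allow every $\tau\in(0,4)$. For $\tau=3$, however, the second component of $e_k$ is multiplied by $-2$ at each step.

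Theorem \ref{thm:iff} also identifies the parameters that require no information on the skew-Hermitian part of $M$.

\begin{corollary}\label{cor:robust}
Fix $H$, $E$ and $B$. The GSTS method is semi-convergent for $M=H+K$ with every skew-Hermitian $K\in\mathbb{C}^{p\times p}$ if and only if \eqref{null} holds and
\[
0<\tau<2,\qquad 1+\frac\tau2-\frac1{\mu_{\max}}\le s<\frac\tau2+\frac{2-\tau}{\tau\mu_{\max}} .
\]
\end{corollary}
\begin{proof}
Lemma \ref{lem:fov} gives $\xi\ge1/\mu_{\max}$ for every $K$. The stated conditions therefore imply $Y>0$ and $2X\ge2-\tau>0$, and hence \eqref{iff}. Conversely, for $K=itH$ one eigenvalue has $1/\mu_j=(1+it)/\mu_{\max}$. For this eigenvalue, $t=0$ in \eqref{iff} gives $Y>0$, and $t\to\infty$ gives $2X+\tau-2\ge0$.
\end{proof}

\section{The optimal parameters of GSTS method with $M$ being Hermitian}\label{sec4}
In this section $K=0$, and $B$ is a fixed matrix satisfying \eqref{null}. We minimize $\gamma$ over $\tau>0$ and $s\in\mathbb{R}$. Put
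\[
l=\mu_{\max}^{-1/2},\quad L=\mu_{\min}^{-1/2},\quad D=L^2-l^2,\quad x_0=\min\{1,l\},\quad y_0=\max\{1,L\}.
\]

\subsection{The conditions for $\gamma\le\rho$}
We describe a pair $\tau>0$, $\rho\in(0,1)$ by $x=\tau/(1+\rho)$ and $y=\tau/(1-\rho)$. Thus $0<x<y$ and
\begin{equation}\label{xy}
\rho=\frac{y-x}{y+x},\qquad \tau=\frac{2xy}{x+y}.
\end{equation}
We call $(x,y)$ \emph{admissible} if, with this $\tau$, some $s\in\mathbb{R}$ gives $\gamma\le\rho$.

\begin{lemma}\label{lem:adm}
The pair $(x,y)$ is admissible if and only if $x\le x_0$, $y\ge y_0$ and
\begin{align}
\rho(L^2-x^2)&\ge D(1-x),\label{cx}\\
\rho(y^2-l^2)&\ge D(y-1).\label{cy}
\end{align}
In that case one may take
\begin{equation}\label{sopt}
s=\min\left\{x+l^2\,\frac{1-x}{x},\ y-L^2\,\frac{y-1}{y}\right\}.
\end{equation}
If $x+y\ge2$, then $x\le x_0$ and \eqref{cy} already imply admissibility. If $x+y\le2$, so do $y\ge y_0$ and \eqref{cx}.
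\end{lemma}
\begin{proof}
The inequality $|1-\tau|\le\rho$ means $x\le1\le y$. This follows from each set of conditions in the lemma, so we assume it. For $\varphi_\mu$ with $\xi=1/\mu>0$, the inequalities $A_0\ge0$, $A_1\ge0$, $A_2\ge0$ read
\[
s\le s_0(\xi):=y-\xi\frac{y-1}{y},\qquad
s\ge s_1(\xi):=\tau+\xi\Bigl(\frac2{x+y}-1\Bigr),\qquad
s\le s_2(\xi):=x+\xi\frac{1-x}{x}.
\]
These functions are affine, $s_0$ is nonincreasing and $s_2$ is nondecreasing. By Lemma \ref{lem:SC}, $\gamma\le\rho$ is thus equivalent to
\[
\max\{s_1(l^2),s_1(L^2)\}\le s\le\min\{s_2(l^2),s_0(L^2)\}.
\]
From \eqref{xy} we get $s_2(\xi)-s_1(\xi)=\rho(\xi-x^2)/x$ and $s_0(\xi)-s_1(\xi)=\rho(y^2-\xi)/y$. Consequently
\begin{align*}
s_1(l^2)\le s_2(l^2)&\iff x\le l,& s_1(l^2)\le s_0(L^2)&\iff\eqref{cy},\\
s_1(L^2)\le s_0(L^2)&\iff y\ge L,& s_1(L^2)\le s_2(l^2)&\iff\eqref{cx}.
\end{align*}
If $x+y\ge2$, then $s_1(l^2)\ge s_1(L^2)$ and only the first line is needed. If $x+y\le2$, only the second is needed.
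\end{proof}

\subsection{The smallest semi-convergence factor}
If $D=0$, Lemma \ref{lem:adm} shows that $(x_0,y_0)$ is optimal, with factor $|1-l|/(1+l)$. When also $l=1$, this means $\tau=s=1$, for which $\varphi_1(\lambda)=\lambda^2$ and $\gamma=0$. The general case is as follows.

\begin{theorem}\label{thm:herm}
Let $M$ be Hermitian positive definite, let $B$ satisfy \eqref{null}, and let $\mu_{\min}<\mu_{\max}$. The minimum $\gamma_{\rm opt}$ of the semi-convergence factor over $\omega_1,\omega_2,\tau$ is attained at the values \eqref{xy}, \eqref{sopt} of $\tau$ and $s$, with $(x,y)$ chosen as follows.
\begin{enumerate}
\item[(a)] Let $l+L\ge2$. Let $y_*$ be the larger root of $(y-l)^2-D(y-1)=0$ if $l\le1$, and of $y^2-Dy-L^2=0$ if $l>1$. Then
\[
\gamma_{\rm opt}=\min\left\{L-1,\ \frac{y_*-x_0}{y_*+x_0}\right\},
\]
with $(x,y)=(2-L,L)$ if the first value is the minimum, and $(x,y)=(x_0,y_*)$ otherwise.
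\item[(b)] Let $l+L<2$ and $L\ge1$. Then $\gamma_{\rm opt}=1-l$, with $(x,y)=(l,2-l)$.
\item[(c)] Let $L<1$. Put $x_*=(\sqrt{D^2+4l^2}-D)/2$, and let $x$ be the point of $[x_*,l]$ nearest to $1-\sqrt{1-L^2}$. Then
\[
\gamma_{\rm opt}=\frac{D(1-x)}{L^2-x^2},\qquad y=x\,\frac{1+\gamma_{\rm opt}}{1-\gamma_{\rm opt}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We minimize $\rho$ over the admissible pairs, using Lemma \ref{lem:adm}.

(a) Here $L>1$ and $x_0+L\ge2$. At $y=L$ the two quadratics take the values $L(L-l)(2-l-L)\le0$ and $-DL<0$. Hence $y_*$ is real and $y_*\ge L$. By the definition of $y_*$, the pair $(x_0,y_*)$ satisfies \eqref{cy} with equality, so it is admissible. If $L<2$, the same holds for $(2-L,L)$, which has $\rho=L-1$. If $L\ge2$, the value $L-1$ is not the minimum.

Suppose that an admissible pair has $\rho$ below both values. Then $x\le x_0$ forces $y<y_*$, and also $y\ge L$. The convex function $t\mapsto\rho(t^2-l^2)-D(t-1)$ is negative at $L$ and at $y_*$, and hence at $y$. This contradicts \eqref{cy}.

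In cases (b) and (c) we have $l<1$. Put $F(x)=D(1-x)/(L^2-x^2)$ for $0<x\le l$, so that \eqref{cx} reads $\rho\ge F(x)$. We have $0<F(x)\le1-x$, with equality at $x=l$. Moreover, $F'(x)$ has the sign of $1-L^2-(1-x)^2$.

(b) Now $F$ decreases, so every admissible pair has $\rho\ge F(l)=1-l$. The pair $(l,2-l)$ has $\rho=1-l$, $x+y=2$ and $y>L=y_0$, so it is admissible.

(c) Now $y_0=1$. The inequality $F(x)\ge(1-x)/(1+x)$ is equivalent to $x^2+Dx-l^2\ge0$, that is, to $x\ge x_*$, and $0<x_*<l$. An admissible pair with $x<x_*$ has
\[
\rho\ge\frac{1-x}{1+x}>\frac{1-x_*}{1+x_*}=F(x_*).
\]
Hence every admissible pair has $\rho\ge\min_{[x_*,l]}F$. Conversely, for $x\in[x_*,l]$ put $\rho=F(x)$ and $y=x(1+\rho)/(1-\rho)$. Then $y\ge1$ and $x+y=2x/(1-\rho)\le2$, so the pair is admissible. Finally, $F$ decreases to the left of $1-\sqrt{1-L^2}$ and increases to its right.
\end{proof}

The pairs $(2-L,L)$ and $(l,2-l)$ give $s=\tau$, so in those regimes the SOR-like method \cite{GWY} is already optimal within the GSTS family. We next compare $\gamma_{\rm opt}$ with the optimal GSOR factor $(L-l)/(L+l)$ of \cite{BPW,ZBY}.

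\begin{corollary}\label{cor:gsor}
Under the assumptions of Theorem \ref{thm:herm}, $\gamma_{\rm opt}\ge(L-l)/(L+l)$, with equality if and only if $l+L=2$.
\end{corollary}
\begin{proof}
Admissible pairs have $x\le l$ and $y\ge L$. This gives the bound, with equality exactly when $(l,L)$ is admissible. For this pair, \eqref{cx} and \eqref{cy} read $l+L\ge2$ and $l+L\le2$. Together they also give $l\le1\le L$.
\end{proof}

Replacing $B$ by $4B/(l+L)^2$ produces the case of equality. Thus, for Hermitian $M$ and a free scale of $B$, the optimal GSTS and GSOR factors coincide, in line with \cite{HZ,LM}. This is no longer true for non-Hermitian $M$.

\section{The optimal parameters of GSTS method with $M$ being non-Hermitian}\label{sec5}
Let $0<a<b$ and $d>0$, and put $w=b-a$ and $m=\sqrt{a^2+d^2}$. We consider the circular segment
\begin{equation}\label{Omega}
\Omega=\bigl\{a+z:\ \re z\ge0,\quad w|z|^2\le wd^2+(w^2-d^2)\re z\bigr\}.
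\end{equation}
It is bounded by the chord from $a-id$ to $a+id$ and by the circular arc that joins these points through $b$. By Lemma \ref{lem:fov}, if \eqref{null} holds and $\delta>0$, all $\mu_j$ lie in the segment with
\begin{equation}\label{data}
a=\frac{\mu_{\min}}{1+\delta^2},\qquad b=\mu_{\max},\qquad m=\sqrt{ab}.
\end{equation}

As in the GSOR method, we now allow $B$ to be replaced by $B/c$ with $c>0$. This replaces $\mu_j$ by $c\mu_j$; the symbols $\mu_j$, $W$ and $T$ continue to refer to the unscaled $B$. Define
\[
\gamma_\Omega(\tau,s,c)=\max\bigl(\{|1-\tau|\}\cup\{|\lambda|:\ \varphi_{c\mu}(\lambda)=0\text{ for some }\mu\in\Omega\}\bigr).
\]
This is the largest value of $\gamma$ among all problems with $\mu_1,\dots,\mu_r\in\Omega$, because each $\mu\in\Omega$ occurs for $M=\mu^{-1}I_2$, $E=\diag(1,0)$, $B=I_2$.

For $0<\rho<1$, put
\[
\Phi(\rho)=\frac a{1-\rho}-\frac{b\rho}{1+\rho}.
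\]
The quadratic $(1-\rho^2)(\Phi(\rho)-m)=(m+b)\rho^2-w\rho-(m-a)$ is negative at $0$ and positive at $1$. Hence $\Phi(\rho)-m$ has the sign of $\rho-\rho_*$, where
\begin{equation}\label{rhostar}
\rho_*=\frac{b-a+\sqrt{(b-a)^2+4(m+b)(m-a)}}{2(m+b)}\in(0,1).
\end{equation}

We shall prove that $\rho_*$ is the minimum of $\gamma_\Omega$. Both the upper and the lower bound rest on one identity. Let $\varepsilon=(1-\rho)/(1+\rho)$ and $g=a-b\varepsilon$, and for real $h$ define
\begin{equation}\label{Q}
\begin{split}
Q(h)&=-ah+\bigl(h(w+h)+d^2-aw\bigr)\varepsilon+b(w+h)\varepsilon^2\\
&=\varepsilon h^2-(1+\varepsilon)gh+\varepsilon(d^2-gw).
\end{split}
\end{equation}
We have $\Phi(\rho)=a+(1-\varepsilon)g/(2\varepsilon)$ and $\varepsilon w=a(1-\varepsilon)-g$. It follows that $gw+(1+\varepsilon)^2g^2/(4\varepsilon^2)=\Phi(\rho)^2-a^2$. Completing the square in \eqref{Q} therefore gives
\begin{equation}\label{key}
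Q(h)=\varepsilon\left[\Bigl(h-\frac{\Phi(\rho)-a}{\rho}\Bigr)^2+m^2-\Phi(\rho)^2\right].
\end{equation}

\subsection{Parameters for which $\gamma_\Omega=\rho_*$}
Put $h_*=(m-a)/\rho_*$, $n=h_*(w+h_*)+d^2$ and $N=(w+h_*)^2+d^2$, and define
\begin{equation}\label{par}
\tau_*=1-\rho_*^2+\frac{2\rho_*^2(n-aw)}{N},\qquad
s_*=\frac{\tau_*(2h_*+w)}{2h_*+(1-\rho_*)w},\qquad
c_*=\frac{2\rho_*\bigl(2h_*+(1-\rho_*)w\bigr)}{N\tau_*^2}.
\end{equation}

\begin{lemma}\label{lem:up}
The numbers \eqref{par} are positive and $\gamma_\Omega(\tau_*,s_*,c_*)=\rho_*$. Moreover, with these parameters $\varphi_{c_*a}(\rho_*)=0$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_*$, $h=h_*$ and $z=\mu-a$. Let $\psi_\mu$ be the quadratic defined by \eqref{basis} with
\begin{equation}\label{psi}
(A_0,A_1,A_2)=\frac{4\rho^2}{N}\bigl(hz,\ n+wz,\ (w+h)(w-z)\bigr).
\end{equation}
These numbers sum to $4\rho^2$, so $\psi_\mu$ is monic.

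We first identify $\psi_\mu$. By \eqref{basis} and \eqref{Q}, $\psi_0(1)=(1+\rho)^2Q(h)/N$, which vanishes by \eqref{key}. The other zero of $\psi_0$ is therefore $\psi_0(0)=\rho^2-2\rho^2(n-aw)/N=1-\tau_*$. Since $\psi_0(\rho)<0<\psi_0(-\rho)$, we have $|1-\tau_*|<\rho$. In particular $\tau_*,s_*,c_*>0$. The coefficient of $\mu$ in $\psi_\mu(\lambda)$ is
\[
\frac{2\rho}{N}\bigl((2h+w)\lambda-\rho w\bigr)=c_*\tau_*\bigl(s_*(\lambda-1)+\tau_*\bigr).
\]
Hence $\psi_\mu=\varphi_{c_*\mu}$ for $\tau=\tau_*$ and $s=s_*$.

Next let $\mu$ be an interior point of $\Omega$, and put $t=\re z$ and $R=|z|^2$. Then $0<t<w$, and \eqref{Omega} gives
\[
G:=n(w-t)+w^2t-wR>(n-d^2)(w-t)=h(w+h)(w-t)>0 .
\]
Omitting the positive factor $4\rho^2/N$ in \eqref{psi}, we find
\[
\re(A_1\bar A_0)=h(nt+wR)>0,\qquad \re(A_1\bar A_2)=(w+h)G,\qquad \im(A_0\bar A_2)=h(w+h)w\im z .
\]
By the lower bound on $G$, the second expression in \eqref{SC} exceeds
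\[
h^2(w+h)^2\bigl[(nt+wR)(w-t)-w^2(R-t^2)\bigr]=h^2(w+h)^2\,tG>0 .
\]
Thus the zeros of $\psi_\mu$ lie in $|\lambda|<\rho$. By continuity they lie in $|\lambda|\le\rho$ for all $\mu\in\Omega$. Finally, $\psi_a(\rho)=0$ by \eqref{psi}.
\end{proof}

\subsection{The lower bound for $s\le1$}
The sign of $s-1$ determines on which side of the real axis the two zeros lie.

\begin{lemma}\label{lem:arg}
Let $\im\mu>0$, and let both zeros $\lambda_1,\lambda_2$ of $\varphi_{c\mu}$ lie in $|\lambda|\le\rho<1$. Then
\[
\arg\mu=\arg(1-\lambda_1)+\arg(1-\lambda_2).
\]
If $s\le1$, then $\arg\mu\le\arcsin\rho$. If $s>1$, then $\im\lambda_1<0$ and $\im\lambda_2<0$.
\end{lemma}
\begin{proof}
The numbers $\theta_j=(1-\lambda_j)/\tau$ satisfy $|\arg\theta_j|\le\arcsin\rho<\pi/2$. By \eqref{phi}, $\theta_1\theta_2=c\mu$ and $\theta_1+\theta_2=1+sc\mu$. This gives the formula for $\arg\mu$, and also
\[
(\theta_1^{-1}-1)(\theta_2^{-1}-1)=1-s .
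\]
If $s\le1$, it follows that $\im\theta_1\im\theta_2\le0$, so $\arg\mu\le\max_j\arg\theta_j$. If $s>1$, it follows that $\im\theta_1$ and $\im\theta_2$ have the same sign. This sign is positive because $\arg\mu>0$.
\end{proof}

\begin{lemma}\label{lem:low1}
If $s\le1$, then $\gamma_\Omega(\tau,s,c)>\rho_*$.
\end{lemma}
\begin{proof}
Let $\hat\mu$ be a point of $\Omega$ of largest argument, and put $\varrho=\sin\arg\hat\mu$. Lemma \ref{lem:arg} gives $\gamma_\Omega\ge\varrho$, so it suffices to prove $\Phi(\varrho)>m$.

Let $\mathcal{D}=\{|\mu-t|\le t\varrho\}$ be the disc with real centre $t$ that is tangent at $\hat\mu$ to the ray from $0$ through $\hat\mu$. We claim that $\Omega\subset\mathcal D$. The point $\hat\mu$ lies on the arc of $\Omega$, whose circle also has a real centre. If the arc is tangent to the ray at $\hat\mu$, it is part of $\partial\mathcal D$. Otherwise $\hat\mu=a+id$, and the arc leaves this point into the interior of $\mathcal D$. It stays there until it reaches $a-id$, since two distinct circles have at most two common points. As $\Omega$ is the convex hull of its arc, the claim follows.

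From $b\in\mathcal D$ we get $b\le t(1+\varrho)$. Since $a+id$ is a nonreal point of $\mathcal D$, we have $m>t(1-\varrho)$ and
\[
2at\ge m^2+t^2(1-\varrho^2)=\bigl(m-t(1-\varrho)\bigr)^2+2t(1-\varrho)(m+t\varrho).
\]
Therefore $a/(1-\varrho)>m+t\varrho\ge m+b\varrho/(1+\varrho)$.
\end{proof}

\subsection{The lower bound for $s>1$}
\begin{lemma}\label{lem:low2}
Let $s>1$, and let the zeros of $\varphi_{c\mu}$ lie in $|\lambda|\le\rho_*$ for the three points $\mu=a$, $b$ and $a+id$. Then $(\tau,s,c)=(\tau_*,s_*,c_*)$.
\end{lemma}
\begin{proof}
Fix $\rho=\rho_*$, and let $A_j(\mu)$ be the numbers \eqref{Aj} for $\varphi_{c\mu}$. They are affine in $\mu$ with real coefficients, and their sum is constant. Of the hypotheses at $a$ and $b$ we use only $A_0(a)\ge0$ and $A_2(b)\ge0$.

\emph{Step 1: enlarging $d$ and $b$.} The zeros $\lambda_1,\lambda_2$ of $\varphi_{c(a+id)}$ satisfy $(1-\lambda_1)(1-\lambda_2)=c\tau^2(a+id)$, so they cannot remain bounded as $d\to\infty$. Replace $d$ by the largest value for which both lie in $|\lambda|\le\rho$. Then one of them, say $\lambda_1$, has modulus $\rho$. By Lemma \ref{lem:arg}, both numbers $\rho+\lambda_j$ lie in the open fourth quadrant. Their product $A_2(a+id)$ thus has negative imaginary part, so $A_2$ has negative slope. Increase $b$, if necessary, until $A_2(b)=0$.

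From now on $w$, $m$, $g$, $\Phi$ and $Q$ refer to the new $b$ and $d$, while $\rho$ is unchanged. Any actual increase of $b$ or $d$ strictly decreases $\Phi(\rho)-m$. Hence
\begin{equation}\label{le}
\Phi(\rho)\le m,\quad\text{with equality only if $b$ and $d$ were not changed.}
\end{equation}

\emph{Step 2: using the zero on the circle.} Write $\lambda_1=\rho(1-i\sigma)/(1+i\sigma)$, where $\sigma>0$ because $\im\lambda_1<0$. Then $\arg(\rho+\lambda_1)=-\arctan\sigma$. The product $(\rho+\lambda_1)(\rho+\lambda_2)$ is a positive multiple of $w-id$, and $\arg(\rho+\lambda_2)<0$. Hence $\sigma<d/w$, and we may write
\[
\sigma=\frac d{w+h}\quad\text{with } h>0 .
\]
Put $z=\mu-a$. After multiplication by a common positive factor,
\[
A_0=\alpha_0+(h+t)z,\qquad A_1=\alpha_1+(w-t)z,\qquad A_2=(w+h)(w-z),
\]
with real $\alpha_0\ge0$, $\alpha_1$ and $t$. Since $(\lambda_1-\rho)/(\lambda_1+\rho)=-i\sigma$, identity \eqref{basis} gives $A_0-i\sigma A_1-\sigma^2A_2=0$ at $z=id$. The real and imaginary parts of this equation are
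\[
\alpha_0=\sigma d\,t,\qquad \alpha_1=(h+t)(w+h)+d^2 .
\]
In particular, $t\ge0$.

\emph{Step 3: using $\varphi_0(1)=0$.} By \eqref{basis}, this equation means $A_0+\varepsilon A_1+\varepsilon^2A_2=0$ at $z=-a$. By Step 2 and \eqref{Q}, it reads
\begin{equation}\label{cons}
Q(h)+t\left[\sigma d+\frac{\varepsilon d}{\sigma}-a(1-\varepsilon)\right]=0 .
\end{equation}
The number $1-\lambda_1$ is a positive multiple of $(\varepsilon+i\sigma)(1-i\sigma)=\varepsilon+\sigma^2+i\sigma(1-\varepsilon)$. By Lemma \ref{lem:arg}, its argument is smaller than that of $a+id$. Thus $\sigma(1-\varepsilon)/(\varepsilon+\sigma^2)<d/a$, which says that the bracket in \eqref{cons} is positive. Hence $Q(h)\le0$.

As $h>0$, the second line of \eqref{Q} now forces $g>0$, and so $\Phi(\rho)>a>0$. Together with \eqref{key} and \eqref{le}, the inequality $Q(h)\le0$ gives $\Phi(\rho)=m$, $h=(m-a)/\rho$ and $Q(h)=0$. Therefore $b$ and $d$ were not changed, $h=h_*$, and $t=0$ by \eqref{cons}. So the $A_j$ are those of \eqref{psi}, and $\varphi_{c\mu}=\psi_\mu$ for all $\mu$. This identity determines $\tau$, $c\tau^2$ and $c\tau s$, and hence $(\tau,s,c)$.
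\end{proof}

\subsection{The smallest worst-case semi-convergence factor}
We can now state the main result of this section.

\begin{theorem}\label{thm:seg}
For the segment \eqref{Omega},
\[
\min_{\tau>0,\ s\in\mathbb{R},\ c>0}\gamma_\Omega(\tau,s,c)=\rho_* ,
\]
and the minimum is attained only at \eqref{par}. In particular, let $M$ be positive definite, let $B$ satisfy \eqref{null}, and let the nonzero eigenvalues of $B^\dag S_M$ lie in $\Omega$. Then the GSTS method with $B/c_*$, $\tau=\tau_*$, $\omega_1=s_*$ and $\omega_2=0$ is semi-convergent with factor at most $\rho_*$.

If $m^2\ge ab$, the minimum and the minimizer are unchanged when $\Omega$ is replaced by any closed subset containing $a$, $b$ and $a+id$.
\end{theorem}
\begin{proof}
The first two assertions follow from Lemmas \ref{lem:red}, \ref{lem:up}, \ref{lem:low1} and \ref{lem:low2}. For the last one, only the case $s\le1$ needs a new argument. In that case Lemma \ref{lem:arg}, applied at $a+id$, bounds the factor below by $d/m$. If $b\le m^2/a$, then
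\[
\Phi(d/m)=\frac{m(m+d)}a-\frac{bd}{m+d}\ge\frac ma\Bigl(m+d-\frac{md}{m+d}\Bigr)>\frac{m^2}{a}>m,
\]
so $d/m>\rho_*$.
\end{proof}

The GSOR method is the subfamily $s=\tau$. Since $s_*>\tau_*$, uniqueness shows that no choice of its parameters attains $\rho_*$ on any segment. The next corollary shows that the gap can be large. The order $\kappa^{-3/2}$ in it agrees with the result of \cite{ZW} for momentum methods; we include a short proof with an explicit constant.

\begin{corollary}\label{cor:kappa}
Let $\Omega=\{\re\mu\ge a,\ |\mu|\le b\}$ and $\kappa=b/a>1$. Then
\[
\rho_*=\frac{\kappa-1+\sqrt{(\kappa-1)(9\kappa-1)}}{4\kappa}\le1-\frac2{3\kappa},
\]
whereas for all GSOR parameters $\tau,c>0$,
\begin{equation}\label{gsorbound}
\gamma_\Omega(\tau,\tau,c)\ge1-\frac{4}{3\sqrt3\,(\kappa-1)\sqrt{\kappa+1}} .
\end{equation}
\end{corollary}
\begin{proof}
Here $m=b$, so \eqref{rhostar} gives the formula. The equation $\Phi(\rho_*)=b$ gives
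\begin{equation}\label{asym}
\frac1\kappa=(1-\rho_*)\frac{1+2\rho_*}{1+\rho_*}\le\frac32(1-\rho_*).
\end{equation}

Now let $s=\tau$. We may assume $\rho:=\gamma_\Omega(\tau,\tau,c)<1$. Since $\varphi_{c\mu}(0)=1-\tau$ does not depend on $\mu$, we have, up to a common positive factor,
\[
A_0=\alpha_0+z,\qquad A_1=\alpha_1,\qquad A_2=\alpha_2-z,\qquad z=\mu-a .
\]
Lemma \ref{lem:SC} at $a$ and $b$ gives $\alpha_0,\alpha_1\ge0$ and $\alpha_2\ge w$. At $a+id$ it gives $\alpha_0\alpha_1^2\alpha_2\ge d^2(\alpha_0+\alpha_2)^2$, whence $\alpha_0\alpha_1^2\ge d^2w$. From $\varphi_0(1)=0$ and the inequality of arithmetic and geometric means,
\[
a=\alpha_0+\varepsilon\alpha_1+\varepsilon^2(\alpha_2+a)\ge\alpha_0+\frac{\varepsilon\alpha_1}2+\frac{\varepsilon\alpha_1}2\ge3\Bigl(\frac{\varepsilon^2d^2w}{4}\Bigr)^{1/3}.
\]
Since $d^2w=a^3(\kappa-1)^2(\kappa+1)$ and $1-\rho\le2\varepsilon$, this proves \eqref{gsorbound}.
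\end{proof}

As $\kappa\to\infty$, formulas \eqref{asym} and \eqref{par} give $\kappa(1-\rho_*)\to2/3$ and $(\tau_*,s_*,bc_*)\to(6/5,9/5,5/9)$. Little more can be gained on this segment by a polynomial iteration for the Schur complement system. Indeed, by \cite{BGT}, every polynomial $P$ of degree $k$ with $P(0)=1$ satisfies
\[
\max_{\Omega}|P|^{1/k}\ge2\sin\frac{\vartheta}{4-2\vartheta/\pi}=1-\frac4{3\sqrt3\,\kappa}+O(\kappa^{-2}),\qquad \cos\vartheta=\frac1\kappa .
\]
In the limit, the worst-case rate of any such iteration thus exceeds that of stationary GSTS by a factor of at most $2/\sqrt3\approx1.155$.

For the choice $B=E^*P^{-1}E$ of \cite{DYW} with $P=H$, a single number determines the optimal parameters.

\begin{corollary}\label{cor:delta}
Let $\delta>0$ and $\chi=(1+\delta^2)^{-1/2}$. Over all problems \eqref{sys} with $\|H^{-1/2}KH^{-1/2}\|_2\le\delta$ and $B=E^*H^{-1}E$, the smallest worst-case factor attainable by a choice of $(\tau,s,c)$ is the positive root of
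\[
(1+\chi)\rho^2-(1-\chi^2)\rho-\chi(1-\chi)=0 .
\]
It is attained by \eqref{par} with $a=\chi^2$, $b=1$ and $d=\delta\chi^2$.
\end{corollary}
\begin{proof}
Here $\mu_{\min}=\mu_{\max}=1$, so \eqref{data} gives the stated segment, with $m=\chi$ and $m^2=ab$. By the last part of Theorem \ref{thm:seg}, it remains to realize the points $a$, $b$ and $a+id$. With $H=I_2$ and $E=\diag(1,0)$, they are obtained for $K=\delta\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $K=0$ and $K=-i\delta I_2$, respectively.
\end{proof}

Since $T$ need not be normal, we also record an estimate that holds at every step. By Lemma \ref{lem:fov}, its hypothesis is always met by the segment \eqref{data}.

\begin{corollary}\label{cor:norm}
Let \eqref{null} hold and let the field of values of $T$ lie in $\Omega$. With the parameters \eqref{par}, the errors $\tilde v_k=W^{-1/2}V_1^*(u_2^{(k)}-u_2)$ satisfy
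\[
\|\tilde v_k\|_2\le(1+\sqrt2)\,k\rho_*^{\,k-1}\bigl(\|\tilde v_0\|_2+\|\tilde v_1\|_2\bigr),\qquad k\ge1 .
\]
\end{corollary}
\begin{proof}
Let $\lambda_1,\lambda_2$ be the zeros of $\varphi_{c_*\mu}$. The symmetric functions $P_k=\sum_{j=0}^{k-1}\lambda_1^j\lambda_2^{k-1-j}$ and $R_k=\lambda_1\lambda_2P_{k-1}$ are polynomials in $\mu$, and both are bounded by $k\rho_*^{k-1}$ on $\Omega$. Recurrence \eqref{rec}, with $c_*W$ in place of $W$, gives $\tilde v_k=P_k(T)\tilde v_1-R_k(T)\tilde v_0$. The claim follows from the theorem of Crouzeix and Palencia \cite{CP}: for any polynomial $P$, the norm $\|P(T)\|_2$ is at most $1+\sqrt2$ times the maximum of $|P|$ on the field of values of $T$.
\end{proof}

\section{Numerical illustrations}\label{sec6}
This section only evaluates the formulas above; it reports no new experiments.

We first compare Theorem \ref{thm:herm} with the parameters found experimentally for a Stokes problem in \cite[Table 2]{DYW}. That table also lists, to two decimals, the optimal GSOR parameters $4lL/(l+L)^2$ and $lL$, from which $l$ and $L$ can be recovered approximately. For the two smaller viscosities, case (b) applies and gives $\tau=s=l(2-l)$. Table \ref{tab1} shows close agreement.

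For viscosity $1$, case (a) gives $\tau\approx1.6$, whereas the experimental values are close to $1$. The experiments concern one right-hand side and a fixed tolerance, so they need not select the asymptotically optimal parameters.

\begin{table}[h]
\caption{Parameters from Theorem \ref{thm:herm} and experimental parameters from \cite{DYW}}\label{tab1}
\begin{center}
\begin{tabular}{llcccc}
\hline\noalign{\smallskip}
Viscosity&Case in \cite{DYW}&$l$&$L$&Optimal $\tau=s$&Experimental $(\tau,s)$\\
\hline\noalign{\smallskip}
$10^{-2}$&GSTS II&0.17&1.42&0.31&$(0.30,\,0.31)$\\
$10^{-2}$&GSTS III&0.20&1.42&0.36&$(0.34,\,0.35)$\\
$10^{-4}$&GSTS II&0.10&1.43&0.19&$(0.17,\,0.18)$\\
$10^{-4}$&GSTS III&0.14&1.44&0.26&$(0.24,\,0.25)$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

Table \ref{tab2} evaluates Corollary \ref{cor:kappa}. For large $\kappa$, the asymptotic number of steps per digit of accuracy is nearly proportional to $1/(1-\gamma_\Omega)$. With $\omega_2=0$, a step of either method needs one solve with $M$ and one application of $B^\dag$.

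\begin{table}[h]
\caption{Values of $1-\gamma_\Omega$ for the segment $\re\mu\ge1$, $|\mu|\le\kappa$}\label{tab2}
\begin{center}
\begin{tabular}{lcccc}
\hline\noalign{\smallskip}
$\kappa$&$10$&$10^2$&$10^3$&$10^4$\\
\hline\noalign{\smallskip}
Optimal GSTS&6.75e-2&6.67e-3&6.67e-4&6.67e-5\\
Upper bound for GSOR&2.58e-2&7.74e-4&2.44e-5&7.70e-7\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec7}
We have characterized the semi-convergence of the GSTS method for all positive definite $M$ and all Hermitian positive semi-definite $B$. For Hermitian $M$, the optimal parameters are explicit functions of two eigenvalues, and the optimal factor is never below that of GSOR. For non-Hermitian $M$, with the spectrum in a segment \eqref{Omega} and the scale of $B$ free, the optimal worst-case factor is \eqref{rhostar}. In this setting GSTS is faster than GSOR, and the ratio of the rates is unbounded over the family of segments.

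The analysis assumes exact solves with $M$. For non-Hermitian $M$, the optimal parameters for other spectral sets, or for a prescribed scale of $B$, remain to be determined.

\end{document}
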